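# AN OPTIMAL ALGORITHM FOR LOCAL MINIMA OF A SINGLY CONSTRAINED QUADRATIC PROGRAM WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

We study the separable quadratic program with $n$ bounded variables and one equation when $r$ of the quadratic coefficients are negative. A local minimizer is found in $O(n+r\log r)$ operations, and this bound is shown to be optimal for algebraic decision trees of bounded degree. A local minimizer no worse than any prescribed feasible point is found in $O(n\log(r+2))$ operations.

*Key words:* Nonconvex Programming, Quadratic Knapsack Problem, Local Minimum, Algebraic Decision Tree.

## 1. Introduction

The subject of this paper is the program

$$\min\quad f(x)=\tfrac12x'Dx-a'x, \tag{1}$$

$$\text{s.t.}\quad \sum_{j=1}^n x_j=c, \tag{2}$$

$$0\le x\le b, \tag{3}$$

where $D$ is an arbitrary diagonal matrix. We write $d_j$ for its diagonal entries and $r$ for the number that are negative. An equation with other nonzero coefficients reduces to (2) by an affine change of each variable. Negative entries model activities with economies of scale. Running times count arithmetic operations and comparisons on real numbers.

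Helgason, Kennington and Lall [5] solve (1)–(3) in $O(n\log n)$ operations when every $d_j$ is positive. Brucker [4] reduced this to the optimal $O(n)$. Without convexity, global minimization is NP-hard [9, 11], and one asks for a local minimizer. Moré and Vavasis [9] find one in $O(n\log n)$ operations when every $d_j$ is negative. For arbitrary signs, the best bound known to us is $O(n\log^2n)$, due to Vavasis [12].

We remove the sign hypothesis of [5] and prove three results.

(i) A local minimizer can be found in $O(n+r\log r)$ operations, with no nondegeneracy assumption (Theorem 1). For $r=0$ it is a global minimizer. The bound improves that of [12] for every $r$, and it remains linear up to $r=n/\log n$.

(ii) From any feasible $x^0$, a local minimizer $x$ with $f(x)\le f(x^0)$ can be found in $O(n\log(r+2))$ operations (Theorem 2). In particular, one can find in this time a local minimizer whose value is within $\max_{d_j<0}|d_j|b_j^2/8$ of the global minimum.

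(iii) The bound in (i) is optimal for every $r$ among algebraic decision trees of degree at most $\max\{2,\sqrt r\}$, even randomized ones (Theorem 3). For fixed $D$, our algorithms are trees of degree two.

Related work on the convex case includes Pardalos and Kovoor [10], Megiddo and Tamir [8] for a fixed number of equations, and Hochbaum and Hong [6] for nested constraints. Approximate global minimization is treated in [10, 13]. We take the parametric elimination of the convex variables from [12] and median pruning from [3, 4]. Proposition 1 is an optimality condition of the kind used in [9, 12]. Proposition 5 was suggested by return-point memory in models of hysteresis [7].

## 2. Characterization of solutions

We may assume that every $b_j>0$ and that $0<c<\sum_jb_j$. Put $f_j(t)=\frac12d_jt^2-a_jt$ and $b(S)=\sum_{j\in S}b_j$. The variables in $C=\{j:d_j<0\}$ are called *concave* and the others *convex*. For $j\in C$ let

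$$\alpha_j=f_j'(b_j),\qquad \beta_j=f_j'(0),$$

so that $\alpha_j<\beta_j$. The *up-order* lists $C$ by increasing $\beta_j$, and the *down-order* lists it by decreasing $\alpha_j$. In both orders, ties are broken by putting larger $|d_j|$ first, and then by index.

Let $G(y)$ be the least cost of the convex variables when their sum is $y$. This function is convex and piecewise quadratic on an interval $[0,B]$, and is $+\infty$ outside it. Denote its one-sided derivatives by $G^-$ and $G^+$. Let $y^-(\lambda)$ and $y^+(\lambda)$ be the sums, over the convex variables, of the least and the greatest minimizers of $f_k(t)-\lambda t$ on $[0,b_k]$. Then

$$\lambda\in\partial G(y)\iff y^-(\lambda)\le y\le y^+(\lambda),$$

and $y^+(\lambda)\le y^-(\lambda')$ for $\lambda<\lambda'$. Set $y^+(-\infty)=0$ and $y^-(\infty)=B$.

It suffices to find a local minimizer of

$$G(y)+\sum_{j\in C}f_j(x_j)\quad\text{subject to}\quad y+\sum_{j\in C}x_j=c,\quad 0\le x_j\le b_j. \tag{4}$$

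Indeed, an optimal distribution of $y$ among the convex variables then gives a local minimizer of (1)–(3), and median search finds it in $O(n)$ operations. For a feasible point of (4) and $j\in C$, write

$$h(z)=f_j(x_j+z)+G(y-z),$$

with $h(z)=+\infty$ when a bound is violated. Call $k\in C$ *strict at* $\lambda$ if either $x_k=0$ and $\beta_k>\lambda$, or $x_k=b_k$ and $\alpha_k<\lambda$.

**Proposition 1.** *Let $(y,x)$ be feasible and $\lambda\in\partial G(y)$. Either condition below makes $(y,x)$ a local minimizer.*

(i) *Every concave variable is strict at $\lambda$.*

(ii) *Some $j\in C$ has $f_j'(x_j)=\lambda$, and $0$ is a local minimizer of its function $h$. Every other $k\in C$ that is not strict at $\lambda$ has $f_k'(x_k)=\lambda$ and $|d_k|\le|d_j|$, and $x_j,x_k$ are both at their lower bounds or both at their upper bounds.*

**Proof.** Make a small feasible change. By the equation in (4), we may measure its cost with $G(y)-\lambda y$ and $f_k(x_k)-\lambda x_k$. The first of these cannot decrease. Let the changes in the strict variables have sum $w$, and let their absolute values have sum $W$. These variables add at least $\eta W$, for a constant $\eta>0$. This proves (i).

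In (ii), the remaining concave variables all move in one direction, by a total $z$. They add at least $-\frac12|d_j|z^2$.

*Case* 1: $|z|\le|w|$. The loss is at most $\frac12|d_j|W^2$.

*Case* 2: $|z|>|w|$. Then $z+w$ has the sign of $z$, so $x_j+z+w\in[0,b_j]$. Since $h(z+w)\ge h(0)$, the variable $y$ adds at least $\frac12|d_j|(z+w)^2$. The net loss is at most $|d_j||z|W$.

For a sufficiently small change, either loss is at most $\eta W$. ∎

We next describe the points from which our algorithms move. A *rising position* consists of a feasible point, a *mover* $j\in C$ with $x_j<b_j$, and a level $q\in\partial G(y)$ with $f_j'(x_j)\le q$. Every other concave variable must be at a bound. Let $U$ be the set of those at the upper bound and $Z$ the set of those at zero. We require $\alpha_k<q$ on $U$, together with one of the following.

(a) $q=\beta_j$, $y=y^-(q)$, and $j$ precedes all of $Z$ in the up-order. Such a position is called *regular*.

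(b) $\beta_k>q$ on $Z$, and either $f_j'(x_j)<q$ or $h(z)<h(0)$ for all small $z>0$.

The substitution $x\mapsto b-x$ negates marginal costs and exchanges the two orders. It turns rising positions into *falling positions*. Everything proved for one kind therefore holds for the other.

A *sweep* from a rising position increases $x_j$ by $s$ and takes this amount from $y$ and $U$. Give each $k\in U$ the *stretch* $[s_k,s_k+b_k)$, where

$$s_k=y-y^+(\alpha_k)+b(\{i\in U:\ i\text{ precedes }k\text{ in the down-order}\}). \tag{5}$$

The stretches are disjoint and lie in $[0,y+b(U))$. On its stretch, $x_k$ decreases at unit rate. Outside the stretches, the convex total $y(s)$ decreases at unit rate. The sweep is feasible for

$$0\le s\le\sigma=\min\{b_j-x_j,\ y+b(U)\}.$$

Let $\mu(s)=\alpha_k$ on the stretch of $k$, and let $\mu(s)=G^-(y(s))$ elsewhere. Then $\mu$ is nonincreasing and right-continuous, and $\mu(y+b(U))=-\infty$. Set $\mu(0-)=q$. Both (a) and (b) give

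$$\beta_k\ge q\quad\text{and}\quad\beta_k>\mu(s)\qquad(k\in Z,\ s>0). \tag{6}$$

Define

$$\varphi(s)=f_j(x_j+s)-f_j(x_j)-\int_0^s\mu(t)\,dt.$$

By concavity, $f_k(b_k-t)-f_k(b_k)\le-\alpha_kt$. Hence the sweep changes the objective by at most $\varphi(s)$.

Whenever $\mu(s)$ is finite it lies in $\partial G(y(s))$. Consequently

$$\lambda\in\partial G(y(s))\quad\text{for every real }\lambda\text{ with }\mu(s)\le\lambda\le\mu(s-). \tag{7}$$

Since $y(s)$ moves at rate at most one, we also have $G^-(y(s)-t)\le\mu(s+t)$ and $G^+(y(s)+t)\ge\mu(s-t)$ for $t>0$, wherever these are defined. Let $h_s$ be the function $h$ at the point reached at $s$. Integration gives

$$h_s(z)-h_s(0)\ge\varphi(s+z)-\varphi(s)\qquad(0\le s+z\le\sigma). \tag{8}$$

We say that the sweep *passes to* $i$ if $\varphi(\sigma)\le0$, the point $\sigma$ lies in the stretch of $i\in U$, and $i$ precedes $j$ in the down-order.

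**Proposition 2.** *If the sweep passes to $i$, the point reached at $\sigma$ is a regular falling position with mover $i$. Its objective value is no larger than at the start.*

**Proof.** As $\sigma<y+b(U)$, the variable $j$ has reached its upper bound. We have $x_i>0$, $f_i'(x_i)\ge\alpha_i$ and $y(\sigma)=y^+(\alpha_i)$. All other concave variables at the upper bound, including $j$, follow $i$ in the down-order. A variable emptied by the sweep has $\beta_k>\alpha_k\ge\alpha_i$, and a variable of $Z$ has $\beta_k>\alpha_i$ by (6). These are the required conditions at level $\alpha_i$. Finally, $\varphi(\sigma)\le0$. ∎

**Proposition 3.** *Suppose that the sweep does not pass. Let $s$ be a local minimizer of $\varphi$ on $[0,\sigma]$ with $\varphi(s)\le0$. Then the point reached at $s$ is a local minimizer of* (4).

**Proof.** We first show that $0$ is a local minimizer of $h_s$. By (8), only two situations need attention. If $s=\sigma$, every $z>0$ is infeasible. If $s=0$, we must consider $z<0$. When $f_j'(x_j)<q$, such a move increases $h$ to first order, because $G^+(y)\ge q$. When $f_j'(x_j)=q$, alternative (b) is excluded by what we have shown for $z>0$. Then (a) holds, so $x_j=0$ and $z<0$ is infeasible.

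Put $\lambda=f_j'(x_j+s)$. Then $\lambda\le\mu(s-)$, by local minimality if $s>0$ and by the definition of a position if $s=0$. Every variable emptied by the sweep has $\beta_k>\alpha_k\ge\mu(s-)$, so it is strict at $\lambda$. The variables of $Z$ are also strict at $\lambda$, except possibly when (a) holds, $s=0$ and $x_j=0$. In that event the up-order gives $|d_k|\le|d_j|$ for those with $\beta_k=\lambda$, as Proposition 1(ii) permits. It remains to examine the rest of $U$.

*Case* 1: $x_j+s<b_j$. Here $\mu(s)\le\lambda$, either by local minimality or because $\mu(s)=-\infty$. Suppose some $k\in U$ had $\alpha_k=\lambda$. By monotonicity, $\mu$ would equal $\lambda$ on a nondegenerate subinterval of $[0,\sigma]$ with endpoint $s$. On it $\varphi(s+z)-\varphi(s)=\frac12d_jz^2<0$, a contradiction. Thus $s$ is interior to no stretch, and the untouched members of $U$ have $\alpha_k<\lambda$. Apply (7) and Proposition 1(ii).

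*Case* 2: $x_j+s=b_j$, and $s$ lies in no stretch. Now $\lambda=\alpha_j$. Each untouched $k\in U$ has $y(s)>y^+(\alpha_k)$, and so $\alpha_k<\mu(s)$. If $\mu(s)\le\lambda$, apply (7) and Proposition 1(ii). Otherwise, using (6), every concave variable is strict at $\mu(s)$, and Proposition 1(i) applies.

*Case* 3: $x_j+s=b_j$, and $s$ lies in the stretch of $i$. Since $s=\sigma$ and the sweep does not pass, $j$ precedes $i$ in the down-order. Thus $\mu(s)=\alpha_i\le\alpha_j=\lambda$. We must have $s=s_i$, for otherwise $\varphi'>0$ just to the left of $s$. Every untouched $k\in U$ follows $j$, so either $\alpha_k<\lambda$, or $\alpha_k=\lambda$ and $|d_k|\le|d_j|$. Again (7) and Proposition 1(ii) apply. ∎

## 3. Algorithms

The *breakpoints* of a convex variable $k$ are $f_k'(0)$ and $f_k'(b_k)$. We use the following device from [4]. Suppose $\lambda$ is confined to an open interval. The variables with no breakpoint in it contribute an affine function of $\lambda$ to $y^\pm(\lambda)$ and a quadratic function to $G(y^\pm(\lambda))$. These contributions can be accumulated as the interval shrinks. An evaluation then costs $O(1+N)$, where $N$ breakpoints remain inside.

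**Proposition 4.** *Given a position, a local minimizer $s$ of $\varphi$ on $[0,\sigma]$ with $\varphi(s)\le0$ can be found in $O(n)$ operations.*

**Proof.** Call the convex breakpoints and the numbers $\alpha_k$, $k\in U$, *labels*. A label $\lambda$ determines two *knots*: the lengths of the sets $\{s\ge0:\mu(s)>\lambda\}$ and $\{s\ge0:\mu(s)\ge\lambda\}$. Knots are ordered oppositely to their labels, and $\varphi$ is quadratic between consecutive knots. One median search locates $\sigma$ among the knots.

Maintain $u\le v\le w$ with $\varphi(v)\le\min\{0,\varphi(u),\varphi(w)\}$, where $u<v$ unless $u=0$, and $v<w$ unless $w=\sigma$. Initially $u=0$, $w=\sigma$, and $v$ is the better of the two.

In each of $(u,v)$ and $(v,w)$, take the median of the labels having a knot there, and evaluate $\varphi$ at the knots of that label in the interval. Replace $v$ by the best of these points and $v$. Replace $u,w$ by its neighbors among these points and the old $u,v,w$, retaining an endpoint when there is no neighbor on that side. This preserves the invariant and halves the larger of the two label counts. With contributions accumulated as above, the costs of the rounds form a geometric series.

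When no knots remain, minimize $\varphi$ over the two quadratic pieces, preferring $v$ in a tie. The result is $v$ or an interior point of $[u,w]$, so it is a local minimizer on $[0,\sigma]$. ∎

To *finish* from a position whose sweep does not pass means to apply Propositions 4 and 3.

The first algorithm divides $C$ into an undecided set $A$, a full set $F$ and a set $E$ held at zero. Throughout, $R=c-b(F)$ and $L=R-b(A)$.

### Algorithm 1 (a local minimizer)

*Step* 0. *Initialization.* Compute both orders. Set $A\leftarrow C$, $E\leftarrow F\leftarrow\emptyset$, $p\leftarrow-\infty$, $q\leftarrow\infty$.

*Step* 1. *Select.* If $A=\emptyset$, stop with $y=R$ and with $F$ full and $E$ at zero. Otherwise let $j$ be the last member of $A$ in the up-order. Let $H$ consist of $j$ and the members of $A$ that follow it in the down-order.

*Step* 2. *Fix variables.* Consider the conditions

$$y^-(\beta_j)>L+b_j, \tag{9}$$

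$$y^+(\alpha_j)<R-b(H). \tag{10}$$

If neither holds, go to Step 3. Otherwise choose one that holds. For (9), move $j$ to $E$ and set $q\leftarrow\beta_j$. For (10), move $H$ to $F$ and set $p\leftarrow\alpha_j$. Go to Step 1.

*Step* 3. *Finish.* Put $F\cup A$ at the upper bounds and $E$ at zero. If $y^-(\beta_j)\le L$, stop with $y=L$. Otherwise set $y\leftarrow y^-(\beta_j)$ and $x_j\leftarrow L+b_j-y$, and finish from this rising position.

**Theorem 1.** *For every diagonal $D$, Algorithm 1 finds a local minimizer of a feasible program* (1)–(3) *in $O(n+r\log r)$ operations.*

**Proof.** Step 2 preserves three facts:

- The members of $E$ follow all of $A$ in the up-order and have $\beta_k\ge q$.
- The members of $F$ follow all of $A$ in the down-order and have $\alpha_k\le p$.
- $y^+(p)<R$ and $L<y^-(q)$.

At a stop in Step 1 we have $y=L=R$, so every $\lambda\in\partial G(y)$ lies in $(p,q)$. Proposition 1(i) applies.

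In Step 3, every $k\in F\cup A$ has $\alpha_k<\beta_j$. If $y^-(\beta_j)\le L$, then $\beta_j\le G^+(L)<q$, and Proposition 1(i) applies at $G^+(L)$. Otherwise the failure of (9) gives $0\le x_j<b_j$, and we have a regular rising position. If its sweep passed to some $i$, then $F\cup H$ would be full at the end of the sweep and $x_i$ would be positive. This would give

$$c>y^+(\alpha_i)+b(F)+b(H)\ge y^+(\alpha_j)+b(F)+b(H),$$

which is (10). Hence the sweep does not pass, and the output is correct.

There are at most $r$ iterations. Balanced trees provide $j$ and $b(H)$ at total cost $O(r\log r)$. It remains to carry out the tests in Step 2 without sorting the convex breakpoints.

Keep a window of levels, initially the whole line, and store $y^\pm$ at its finite ends. Let $m$ be the median of the $N$ convex breakpoints inside it, and let $\gamma=y^-(m)$. If $\beta_j>m$ and $L+b_j<\gamma$, then (9) holds. If $\alpha_j<m$ and $R-b(H)>\gamma$, then (10) holds. Try these two constant-time tests first. If both fail, or if $N=0$, decide (9) exactly, and decide (10) exactly only if (9) is false.

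Suppose $N>0$ and an exact test succeeds. The corresponding quick test failed, so after the update one of the following holds:

- $L\ge\gamma$, or all later levels $\alpha_j,\beta_j$ are at least $m$. Then make $m$ the lower end of the window.
- $R\le\gamma$, or all later levels are at most $m$. Then make $m$ the upper end.

In either event $N$ is halved, and we compute a new pair $(m,\gamma)$.

An exact test at a level in the closed window costs $O(1+N)$. A later level $\lambda$ below the window has $y^+(\lambda)\le L$, and one above it has $y^-(\lambda)\ge R$. These inequalities decide the test at once, except possibly for (9) when $A=\{j\}$ and for (10) when $H=A$. Those exceptions occur only in the last iteration, where we can afford $O(n)$ operations. The tests therefore cost $O(n+r)$ in all. Step 3 costs $O(n)$. ∎

Algorithm 1 gives no control over the value of its local minimizer. The second algorithm does.

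### Algorithm 2 (a local minimizer no worse than $x^0$)

*Step* 0. *Initialization.* Compute both orders. Tabulate $y^\pm(\lambda)$ and $G(y^\pm(\lambda))$ at the $2r$ levels $\alpha_k,\beta_k$.

*Step* 1. *Linearize.* Put $t_k=f_k'(x_k^0)$ for $k\in C$. By median search find $\lambda$ with

$$y^-(\lambda)+b(\{k:t_k<\lambda\})\le c\le y^+(\lambda)+b(\{k:t_k\le\lambda\}).$$

Start with $y=y^-(\lambda)$, with $x_k=b_k$ if $t_k<\lambda$, and with $x_k=0$ otherwise. Fill the following, one variable at a time, until the total is $c$:

1. the variables with $t_k=\lambda=\beta_k$, in the up-order;
2. those with $\alpha_k<t_k=\lambda<\beta_k$;
3. $y$, up to $y^+(\lambda)$;
4. those with $t_k=\lambda=\alpha_k$, in the reverse of the down-order.

*Step* 2. *Choose a mover.* If a variable of group 1 is not full, the first such variable rises. If a variable of group 4 is positive, the last such variable falls. Otherwise at most one concave variable $j$ is strictly between its bounds. If there is none, stop. It rises if $f_j'(x_j)<\lambda$ and falls if $f_j'(x_j)>\lambda$. In case of equality, choose a direction in which $h$ initially decreases, and stop if there is none.

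*Step* 3. *Sweep.* While the sweep passes, replace the position by that of Proposition 2.

*Step* 4. *Finish* from the current position.

Number the positions $0,1,2,\dots$. Let $m_t$ be the mover of position $t$, and let $U_t$ be the set of other concave variables at the bound toward which $m_t$ moves. Let $\prec_t$ be the down-order if position $t$ is rising and the up-order if it is falling. Thus $\prec_t$ depends only on the parity of $t$. A passing sweep gives $m_{t+1}\in U_t$, $m_{t+1}\prec_tm_t$, and

$$U_{t+1}=\{k\in C\setminus\{m_t,m_{t+1}\}:\ k\notin U_t\ \text{or}\ k\prec_tm_{t+1}\}. \tag{11}$$

Every position after the first is regular, so

$$k\prec_{t-1}m_t\ \Longrightarrow\ k\in U_t\qquad(t\ge1). \tag{12}$$

**Proposition 5.** *Each of the sequences $m_1,m_3,\dots$ in $\prec_0$ and $m_2,m_4,\dots$ in $\prec_1$ first strictly increases and then strictly decreases, where either part may be empty. Step 3 can be executed in $O(n+r\log r)$ operations.*

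**Proof.** By (11), $m_{t-1}\notin U_t$, so $m_{t+1}\ne m_{t-1}$. Suppose $t\ge2$ and $m_{t+1}\prec_tm_{t-1}$. By (12), $m_{t+1}\in U_{t-1}$. It also lies in $U_t$, so (11) gives $m_{t+1}\prec_{t-1}m_t$. If there is a further position, then

$$m_{t+2}\prec_{t+1}m_{t+1}\prec_{t+1}m_t.$$

Thus one decrease forces all later steps of both sequences to be decreases. There are therefore $O(r)$ sweeps, and the two sequences travel a total distance $O(r)$ in their orders.

A single sweep may move many variables, so we do not update the point explicitly. Instead we store the latest $U_t$ of each parity in a balanced tree ordered by $\prec_t$. The tree holds subtree sums of $b_k$ and of $\alpha_kb_k$, or $\beta_kb_k$ for falling positions. Using (5) and the table of Step 0, one descent finds the stretch containing $\sigma$, if any, and then $\varphi(\sigma)$. The test for passing thus costs $O(\log r)$.

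Build the first four sets directly. For $t\ge3$, consider a variable $k$ that lies neither between $m_{t-1}$ and $m_{t+1}$ in $\prec_t$ nor between $m_{t-2}$ and $m_t$ in $\prec_{t-1}$, endpoints included.

*Case* 1: $k$ precedes $m_{t-1}$ and $m_{t+1}$. By (12), it belongs to both $U_{t-1}$ and $U_{t+1}$.

*Case* 2: $k$ follows these two, but precedes $m_{t-2}$ and $m_t$. By (12) it belongs to $U_{t-2}$ and $U_t$. By (11) it belongs to neither $U_{t-1}$ nor $U_{t+1}$.

*Case* 3: $k$ follows all four. By (11) its membership alternates, and so is the same in $U_{t-1}$ and $U_{t+1}$.

To turn $U_{t-1}$ into $U_{t+1}$, we therefore apply (11) only within the two excluded ranges. Their total length over all sweeps is $O(r)$. The last position is written out in $O(n)$ operations. ∎

**Theorem 2.** *For every diagonal $D$ and every feasible $x^0$, Algorithm 2 finds a local minimizer $x$ with $f(x)\le f(x^0)$ in $O(n\log(r+2))$ operations.*

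**Proof.** Replacing each concave term by its tangent at $x^0$ gives a convex upper bound on $f$ that is exact at $x^0$. The point of Step 1 minimizes this bound, with multiplier $\lambda$. Its value is therefore at most $f(x^0)$.

Since $\alpha_k\le t_k\le\beta_k$, the filling order makes the first two outcomes of Step 2 regular positions at level $\lambda$. In all other outcomes, every concave variable at a bound is strict at $\lambda$. We then obtain a position of type (b), or a stop justified by Proposition 1. Propositions 2, 3 and 5 now give correctness.

For Step 0, locate each convex breakpoint among the $2r$ sorted levels by binary search, and accumulate the contributions in one pass. The remaining costs are listed in Table 1. ∎

**Table 1.** Worst-case operation counts

| Task | Algorithm 1 | Algorithm 2 |
|---|---|---|
| Sorting the concave variables | $O(r\log r)$ | $O(r\log r)$ |
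| Evaluating the convex part | $O(n)$ | $O(n\log(r+2))$ |
| Main loop | $O(n+r\log r)$ | $O(n+r\log r)$ |
| Starting and finishing | $O(n)$ | $O(n)$ |

**Corollary.** *Let $f^*$ be the global minimum of a feasible program* (1)–(3). *In $O(n\log(r+2))$ operations one can find a local minimizer $x$ with $f(x)\le f^*+\frac18\max_{j\in C}|d_j|b_j^2$, where an empty maximum is zero.*

**Proof.** We use the classical convex-envelope estimate (see [2]). Replace each concave term by its chord, which lies below it by at most $|d_j|b_j^2/8$. Step 1, applied with the slopes of the chords, minimizes this relaxation and leaves at most one concave variable strictly between its bounds. Use that point as $x^0$. ∎

## 4. Lower bound

Fix $D$. An *algebraic decision tree of degree $\delta$* branches on the signs of real polynomials of degree at most $\delta$ in $(a,b,c)$. Evaluating them is free. A leaf answers correctly if it names the set $\{j:x_j=b_j\}$ of some local minimizer. A *randomized* tree of depth $T$ is a distribution over trees of depth at most $T$ that answers each feasible input correctly with probability at least $1/2$.

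Our algorithms divide only by quantities that depend on $D$ alone, and they compare polynomials of degree at most two. They therefore belong to this model.

The hard inputs come from the usual encoding of subset sum (see [11]).

**Proposition 6.** *Let $f(x)=\frac12\sum_jx_j(b_j-x_j)$, where the $b_j$ are positive and any two differ by a factor of at least $10$. Let $c=b(S)$. The only local minimizer has $x_j=b_j$ on $S$ and $x_j=0$ elsewhere.*

**Proof.** By strict concavity, a local minimizer has at most one variable strictly between its bounds. If it has none, the claim follows because subset sums are distinct. Suppose that $j$ is such a variable, and let $U$ be the set of full variables. Then $x_j=b(S)-b(U)>0$. The index $i$ with the largest $b_i$ in $S\triangle U$ lies in $S\setminus U$, and $|x_j-b_i|\le b_i/9$. Hence $b_i\le b_j$.

*Case* 1: $i\ne j$. Then $x_i=0$ and $f_j'(x_j)\ge7b_j/18>b_i/2=f_i'(0)$. A transfer from $j$ to $i$ decreases $f$.

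*Case* 2: $i=j$. Since $x_j<b_j$, some $k\in U\setminus S$ exists, and $b_k\le b_j/10$. Then $f_j'(x_j)\le-7b_j/18<-b_k/2=f_k'(b_k)$. A transfer from $k$ to $j$ decreases $f$. ∎

There are only exponentially many answers $S$, so counting answers gives only a linear bound. We show that a tree cannot find $S$ without learning much of the order of the $b_j$. A similar use of a hidden permutation and a hidden bit string, for a different kind of query, appears in [1].

**Theorem 3.** *Let $D$ have $r$ entries equal to $-1$ and $n-r$ entries equal to $1$. Every randomized algebraic decision tree of degree $\delta\le\max\{2,\sqrt r\}$ for local minimization of* (1)–(3) *has depth $\Omega(n+r\log r)$.*

**Proof.** Give the concave variables upper bound zero. Every subset of the convex variables is then the set of full convex variables for some input. Hence $3^T\ge2^{n-r-1}$. It remains to prove $T=\Omega(r\log r)$ for large $r$. For this, give the convex variables upper bound zero and ignore them. Put $a=-b/2$, so that all tests are polynomials in $(b,c)$. Tests of the zero polynomial may be removed.

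*The inputs.* Choose a permutation $\pi$ of $\{1,\dots,r\}$ and a subset $S$ uniformly and independently. With $w(m)=(\delta+1)^m$, set

$$b_i=\varepsilon^{w(\pi(i))},\qquad c=b(S).$$

For small $\varepsilon>0$, the correct answer is $S$ by Proposition 6. In a fixed tree, the path of each pair $(\pi,S)$ is constant for all sufficiently small $\varepsilon$. By bounded convergence, some deterministic tree answers correctly along these limiting paths with probability at least $1/2$. Fix that tree.

*Critical tests.* Fix $m\le r/2$, and let $J=\{i:\pi(i)\le m\}$. Distinct monomials in $b$ of degree at most $\delta$ become distinct powers of $\varepsilon$. Regard a test $P$ as a polynomial in the $b_i$ with $i\notin J$. Among its monomials with nonzero coefficient, let $\nu$ give the least power of $\varepsilon$.

Let $Q$ be the coefficient of $\nu$ when $P$ is regarded as a polynomial in just the variables occurring in $\nu$. Thus $Q$ depends only on $P$ and $\nu$. Write $Q_K$ for $Q$ with $b_i=0$ for all $i\notin K$. Then $Q_J\ne0$, and on our input

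$$P/\nu=Q_J\bigl(b,\,b(S\cap J)\bigr)+O\bigl(\varepsilon^{w(m+1)}\bigr). \tag{13}$$

Call $P$ *critical* if $c-b(S\cap J)$ divides $Q_J$ as a polynomial in $(b,c)$. If $P$ is not critical, the first term on the right of (13) is a nonzero polynomial in $\varepsilon$ of degree at most $\delta w(m)<w(m+1)$. It then determines the sign of $P$.

It follows that $(\pi,S\cap J)$ determines the path up to and including its first critical node. If there is no critical node, this pair determines the leaf. The probability that there is no critical node and the answer is correct is therefore at most $2^{-r/2}$.

*Extracting a guess.* Take the first critical test. Choose $K\subseteq J$ with $|K|\le\delta$ and $Q_K\ne0$, using the variables of one monomial of $Q_J$. Let $e(K)$ be the multiplicity of the factor $c-b(S\cap K)$ in $Q_K$. By criticality, $1\le e(K)\le\delta$, and this remains true when $K$ is enlarged within $J$. Add single elements of $J$ for as long as this lowers $e(K)$. At the end, $|K|\le2\delta$. All choices are made by a fixed rule.

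Let $i\in J\setminus K$, and consider the two polynomials

$$c-b(S\cap K),\qquad c-b(S\cap K)-b_i.$$

Their multiplicities in $Q_{K\cup\{i\}}$ sum to at most $e(K)$, as is seen by setting $b_i=0$. By the stopping rule, the one equal to $c-b(S\cap(K\cup\{i\}))$ has multiplicity at least $e(K)$. So the other is not a factor. Hence the set

$$\Gamma=(S\cap K)\cup\{i\notin K:\ c-b(S\cap K)-b_i\text{ divides }Q_{K\cup\{i\}}\}$$

agrees with $S$ on $J$. It is determined by $(\pi,S\cap J)$, and it can also be recovered from $(P,\nu,K,S)$. If there is no critical node, put $\Gamma=S\cap J$.

*Counting.* Let $k=\lfloor r^{1/3}\rfloor$ and $\ell=\lfloor r/(2k)\rfloor$. For $t=1,\dots,k$, let $\Gamma_t$ be the guess for $m=t\ell$. Let *block* $t$ consist of the indices with $t\ell<\pi(i)\le(t+1)\ell$. Define $\theta(i)$ to be the last $t$ for which $i\in\Gamma_t\triangle S$, or $0$ if there is none.

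For $i$ in block $t$, all guesses after $\Gamma_t$ are right about $i$. The guess $\Gamma_t$ is determined by $\pi$ and by the membership in $S$ of the indices of rank at most $t\ell$. Reveal $S$ in order of rank. The events $\theta(i)=t$, for $i$ in block $t$, are then seen to be independent, each with probability $1/2$. Since $k\ell=r/2-o(r)$, with probability $1-o(1)$,

$$\text{at least } r/5 \text{ indices } i \text{ lie in block } \theta(i). \tag{14}$$

For a *fixed* function $\theta$, a random permutation satisfies (14) with probability at most $2^rk^{-r/5}$. Indeed, there are at most $2^r$ sets of $\lceil r/5\rceil$ indices. Each index of such a set in turn lands in its prescribed block with conditional probability at most $2\ell/r\le1/k$.

With probability at least $1/2-o(1)$, the answer is correct, all $k$ critical nodes exist, and (14) holds. In that event $\theta$ is determined by the leaf, which names $S$, and by the following data for each $t$: the place of the critical node on the path, the monomial $\nu$, and the set $K$. A union bound over these data gives

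$$\tfrac12-o(1)\le3^T\bigl(T(r+1)^{3\delta}\bigr)^k\,2^r\,k^{-r/5}.$$

We may assume $T\le r^2$. The logarithm of the second factor is then $O(r^{5/6}\log r)$. Therefore $T\log3\ge\frac1{15}r\log r-O(r)$. ∎

Thus Algorithm 1 is optimal in this model for every $r$. Algorithm 2 is optimal when $r$ is bounded or proportional to $n$. We do not know whether its guarantee $f(x)\le f(x^0)$ can always be obtained in $O(n+r\log r)$ operations.
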